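\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ginf}{\mathcal{G}_\infty}
\DeclareMathOperator{\rank}{rank}

\title{Exact convergence criteria for heterogeneous outcomes\\ in time-varying averaging dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who repeatedly average one another's states can settle on an outcome in which they all differ. Sikder gave a convergence criterion for such dynamics. It assumes that non-zero weights and self-weights are bounded below, and its proof also uses bounded waiting times between interactions. We consider an arbitrary sequence of row stochastic matrices on finitely many agents. We show that a state is the limit of some trajectory if and only if each cluster of agents sharing a value can maintain that value while all other agents are held fixed. For heterogeneous outcomes this gives an explicit necessary and sufficient condition and a formula for the limit, with no assumption on weights, timing or reciprocity. When non-zero weights are bounded below, we determine what must be added to Sikder's criterion if waiting times are unbounded, and prove a quantitative version with the optimal constant. Whether agents inside a cluster reach consensus remains a separate question.
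\end{abstract}

\section{Introduction}

Repeated averaging is a standard model of how opinions, strategies and positions evolve on a network \cite{degroot}. Most of its theory concerns consensus. Lasting disagreement appears when some agents are stubborn or receive private signals \cite{fj}. On a time-varying network it is then unclear whether the remaining agents settle at all.

Sikder \cite{sikder} studied this question, calling an outcome \emph{heterogeneous} if no two agents share a state. The main convergence result of that paper, its Theorem 2, states that the dynamics converge exactly when a certain one-step residual tends to zero. It assumes a uniform lower bound on non-zero weights and on self-weights. Its proof also uses a finite time within which every persistent interaction recurs, and we show below that the statement is false if this hypothesis is simply left out. Sufficient conditions for a heterogeneous outcome are posed there as an open problem.

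Other convergence results need balance or timing conditions; see \cite{pcc} for a survey. Reciprocal interactions give convergence under the same lower bounds \cite{moreau,lorenz05,bhot}, and this theory extends to the class $\mathcal{P}^*$ of Touri and Nedi\'c \cite{touri}. Bolouki and Malham\'e \cite[Theorem 4]{bm} characterise convergence within that class. There, however, persistently interacting agents have equal limits, so their outcomes are never heterogeneous. Without reciprocity, Lorenz \cite{lorenz11} allows waiting times to grow logarithmically, but does not decide the convergence of agents influenced by several closed groups. For the time-varying Friedkin--Johnsen model, \cite{ptcf,temporal} give sufficient conditions for the initial state to be forgotten, which does not by itself imply that a limit exists. Exact conditions are known for stochastic approximation around a fixed mean matrix \cite{chen}.

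Our objective is a criterion that needs none of these hypotheses. The idea is that disagreement can do the work usually done by a timing assumption. Trace the influence on an agent backwards in time by a random walk. Near a steady state, the values seen by the walk are almost a bounded martingale, so the walk can change value only a bounded number of times on average. Small errors therefore cannot accumulate, however long the waiting times are.

We make three contributions. First, for arbitrary stochastic matrices, we reduce convergence exactly to separate tests on clusters of agents that share a value (Theorem \ref{thm:main}). Second, we solve these tests when no cycle of agents shares a value (Theorem \ref{thm:sep}). This characterises the models that converge and have a heterogeneous outcome (Corollary \ref{cor:het}). Third, assuming only that non-zero weights between agents are bounded below, we give the exact form of Sikder's criterion (Theorem \ref{thm:floor}), show that its extra condition is needed (Proposition \ref{prop:cycle}), and find the optimal error constant (Theorem \ref{thm:drift}). Examples follow the results, and the proofs are in the Appendix.

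\section{Model and Definitions}

Let $\mathcal{V}=\{1,\dots,N\}$ be the set of agents. A state is a matrix $x\in\R^{N\times d}$ with rows $x_i$, and
\begin{equation}\label{eq:main}
x(t+1)=A(t)x(t),
\end{equation}
where $A(0),A(1),\dots$ are row stochastic. \emph{Nothing else is assumed unless it is stated.} The columns of $x$ evolve independently, and we allow any $d\ge1$.

We write $|\cdot|$ for the Euclidean norm and $\norm{x}=\max_i|x_i|$. Substochastic matrices do not increase $\norm{\cdot}$. For a sequence of square matrices $P(t)$, put $P(t,s)=P(t-1)\cdots P(s)$ and $P(s,s)=I$. The principal submatrix of $A(t)$ on $K\subseteq\mathcal V$ is $A_K(t)$, and $A_K(t,s)$ is the product of these submatrices.

The infinite graph $\Ginf$ has an edge $(i,j)$, for $i\ne j$, when $\sum_tA_{ij}(t)=\infty$. Put $a_i(t)=1-A_{ii}(t)$. Agent $i$ is \emph{stubborn} if $\sum_ta_i(t)<\infty$, and is a \emph{follower} otherwise. These two sets of agents are $\cS$ and $\cF$.

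\begin{defn}
(Convergence). A \emph{trajectory} is a solution of \eqref{eq:main} started at any time from any state. A \emph{steady state} is the limit of some trajectory. The model \emph{converges} if every trajectory has a limit.
\end{defn}

Allowing every starting time is the usual convention \cite{bm,pcc}. It prevents a single early matrix of rank one from deciding the question.

\begin{defn}
(Rank). For a sequence $P(t)$ of $n\times n$ substochastic matrices,
\[
\rho(P)=\max_s\ \operatorname{codim}\{v\in\R^n: P(t,s)v\to0\text{ as }t\to\infty\}.
\]
\end{defn}

This counts the directions that are never forgotten. It adapts the rank of a chain studied by Bolouki, Malham\'e, Siami and Motee \cite{egc}. For a single agent, $\rho(A_{\{i\}})$ is $1$ if $i$ is stubborn and $0$ otherwise.

\subsection{Heterogeneous outcomes and clusters}

\begin{defn}
(Clusters). Fix a state $z$. An edge $(i,j)$ of $\Ginf$ is a \emph{tie} if $z_i=z_j$. The \emph{clusters} of $z$ are the strongly connected components of the graph on $\mathcal V$ formed by the ties. The state is \emph{separated} if every cluster is a single agent, that is, if there is no directed cycle of ties. It is \emph{heterogeneous} if its rows are all distinct.
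\end{defn}

Every heterogeneous state is separated. To test a cluster $K$, we release it at time $s$ and hold the other agents at $z$:
\begin{equation}\label{eq:local}
y_i^s(s)=z_i,\qquad
y_i^s(t+1)=\sum_{j\in K}A_{ij}(t)y_j^s(t)+\sum_{j\notin K}A_{ij}(t)z_j\qquad(i\in K).
\end{equation}

\begin{defn}
(Sustaining a state). The cluster $K$ \emph{sustains} $z$ if $\sup_{t\ge s}\max_{i\in K}|y_i^s(t)-z_i|\to0$ as $s\to\infty$.
\end{defn}

This test involves only the rows of $A(t)$ indexed by $K$.

\section{Convergence, clusters and heterogeneity}

The separate tests determine the steady states of the coupled system.

\begin{theorem}\label{thm:main}
Let $A(t)$ be any sequence of row stochastic matrices.
\begin{enumerate}
\item[(a)] A state $z$ is a steady state if and only if each of its clusters sustains it.
\item[(b)] In that case $\rank z\le\rho(A)=\sum_K\rho(A_K)$, where $K$ ranges over the clusters of $z$.
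\item[(c)] The model converges if and only if, for some $d$, there is a state $z\in\R^{N\times d}$ that is sustained by each of its clusters and has $\rank z=\sum_K\rho(A_K)$. The columns of any such $z$ span the steady states in $\R^N$.
\end{enumerate}
\end{theorem}

For a consensus on a strongly connected graph there is one cluster, and the theorem gives no reduction. Heterogeneous outcomes are the opposite case, and for them the tests can be solved. Define the \emph{accumulated weights} by $\bar A(0)=0$, $\bar A_{ii}(t)=0$ and
\begin{equation}\label{eq:acc}
\bar A_{ij}(t+1)=A_{ii}(t)\bar A_{ij}(t)+A_{ij}(t)\qquad(j\ne i).
\end{equation}
Thus $\bar A_{ij}(t)$ is the share of the current state of $i$ that was taken directly from $j$. Let $\bar Q(t)$ and $\bar R(t)$ be the $\cF\times\cF$ and $\cF\times\cS$ blocks of $\bar A(t)$. We also consider the delayed dynamics
\begin{equation}\label{eq:delay}
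x_i(t+1)=A_{ii}(t)x_i(t)+\sum_{j\ne i}A_{ij}(t)x_j(\tau_{ij}(t))\qquad(t\ge s),
\end{equation}
where $s\le\tau_{ij}(t)\le t$ and $\tau_{ij}(t)\to\infty$. The delays need not be bounded.

\begin{theorem}\label{thm:sep}
Let $A(t)$ be any sequence of row stochastic matrices, let $z$ be a separated state, and put $\epsilon(t)=A(t)z-z$. The following are equivalent.
\begin{enumerate}
\item[(i)] $z$ is a steady state.
\item[(ii)] For every follower $i$,
\[
\kappa_i(s):=\sup_{s\le u<t}\frac{\bigl|\sum_{r=u}^{t-1}\epsilon_i(r)\bigr|}{1+\sum_{r=u}^{t-1}a_i(r)}\longrightarrow0\qquad\text{as }s\to\infty.
\]
\item[(iii)] $\bar R(t)z_\cS-(I-\bar Q(t))z_\cF\to0$.
\item[(iv)] $I-\bar Q(t)$ is invertible for large $t$, and $(I-\bar Q(t))^{-1}\bar R(t)z_\cS\to z_\cF$.
\item[(v)] For every starting time and every choice of delays, every solution of \eqref{eq:delay} with $x_\cS(t)\to z_\cS$ converges to $z$.
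\end{enumerate}
\end{theorem}

Condition (iii) has the form of Sikder's criterion, with accumulated weights in place of instantaneous ones. Condition (ii) says that the residual of each agent averages out on that agent's own clock. It is a form of the Kushner--Clark condition \cite{kc}, whose necessity in stochastic approximation with a fixed mean field is known \cite{wck}. Comparing each coordinate with a scalar recursion is also familiar from Tsitsiklis's analysis of asynchronous stochastic approximation \cite{tsitsiklis}, which allows the same delays. Here there is no fixed mean field, and no contraction or stability is assumed. Stability is part of the conclusion.

We can remove the candidate $z$ from the statement.

\begin{cor}\label{cor:het}
An arbitrary model \eqref{eq:main} converges and has a heterogeneous steady state if and only if $\cS\neq\emptyset$, the matrix $I-\bar Q(t)$ is invertible for large $t$, the limit
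\[
M=\lim_{t\to\infty}(I-\bar Q(t))^{-1}\bar R(t)
\]
exists, and $\binom MI$ has distinct rows. The steady states are then exactly the states with $x^*_\cF=Mx^*_\cS$. They are heterogeneous for all $x^*_\cS$ outside a finite union of proper subspaces.
\end{cor}

\subsection{Private signal models}

Consider the model of \cite{sikder}, now with time-varying $\Lambda(t)=\operatorname{diag}(\lambda_i(t))$ and $\lambda_i(t)\in[0,1]$:
\begin{equation}\label{eq:private}
x(t+1)=Q(t)x(t)+\Lambda(t)b(t),\qquad Q(t)=(I-\Lambda(t))A(t).
\end{equation}
Define $\bar Q(t)$ by applying \eqref{eq:acc} to $Q(t)$. Accumulate the signals in the same way, by $\bar b(0)=0$ and $\bar b_i(t+1)=Q_{ii}(t)\bar b_i(t)+\lambda_i(t)b_i(t)$.

\begin{cor}\label{cor:private}
Suppose that $b(t)$ is bounded and that $\sum_t(1-Q_{ii}(t))=\infty$ for every $i$. For a heterogeneous state $x^*$, the following are equivalent:
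\begin{itemize}
\item some solution of \eqref{eq:private} converges to $x^*$;
\item every solution of \eqref{eq:private} converges to $x^*$;
\item $I-\bar Q(t)$ is invertible for large $t$, and $(I-\bar Q(t))^{-1}\bar b(t)\to x^*$.
\end{itemize}
\end{cor}

For constant data this is the familiar formula $x^*=(I-Q)^{-1}\Lambda b$.

\subsection{Weights bounded below}

The three assumptions considered in \cite{sikder} are as follows, for some $\delta>0$ and all $t\ge t_0$:
\begin{enumerate}
\item[(1)] $A_{ij}(t)\in\{0\}\cup[\delta,1]$, which we require only for $i\neq j$;
\item[(2)] $A_{ii}(t)\ge\delta$;
\item[(3)] $A_{ij}(t)>0$ if and only if $A_{ji}(t)>0$.
\end{enumerate}
Theorem 2 of that paper assumes (1) and (2). We assume only (1), and increase $t_0$ so that only edges of $\Ginf$ are used between distinct agents from then on. A \emph{sink} is a strongly connected component of $\Ginf$ with no outgoing edge. Agents outside the sinks are \emph{quasi-connected}. Listing them first gives
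\[
A(t)=\begin{pmatrix}Q(t)&R(t)\\0&S(t)\end{pmatrix}\qquad(t\ge t_0).
\]

\begin{theorem}\label{thm:floor}
Suppose Assumption (1) holds. A state $z$, separated or not, is a steady state if and only if $A(t)z-z\to0$. The model converges if and only if all of the following hold.
\begin{enumerate}
\item[(C1)] Each sink reaches consensus from every starting time $s\ge t_0$. In particular, $S=\lim_tS(t,t_0)$ exists.
\item[(C2)] $R(t)S-(I-Q(t))M\to0$ for some row stochastic matrix $M$.
\item[(C3)] If a cluster $K$ of $\binom MS$ consists of two or more quasi-connected agents, then $A_K(t,s)\to0$ for every $s$.
\end{enumerate}
If Assumption (2) also holds, then Assumption (3) within each sink implies (C1), and Assumption (3) within each such cluster $K$ implies (C3).
\end{theorem}

Condition (C2) is Sikder's criterion. Under (1), (2) and bounded waiting times, it is standard that (C1) holds and that $Q(t,s)\to0$ \cite[Theorem 2]{lorenz11}, which gives (C3). So we recover the result proved in \cite{sikder}. With unbounded waiting times, (C1) can fail, as Moreau showed \cite{moreau}, although it is trivial when the sinks are single agents.

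Condition (C3) is empty unless the rows of $M$ agree around a directed cycle. Whenever they do, it cannot be dropped.

\begin{prop}\label{prop:cycle}
Suppose $A(t)$ satisfies (1), (2), (C1) and (C2), and the rows of $M$ are equal along a directed cycle of quasi-connected agents in $\Ginf$. Then there is a model with the same infinite graph and the same $S(t)$ which satisfies (1) and (2), possibly with a smaller $\delta$, has $R(t)S=(I-Q(t))M$ for all $t\ge t_0$, and has a non-convergent trajectory starting at $t_0$.
\end{prop}

The smallest case has three agents and edges $(1,2)$, $(2,1)$ and $(1,3)$. It is a counterexample to Theorem 2 of \cite{sikder} as printed.

The first assertion of Theorem \ref{thm:floor} comes from an inequality that is uniform in the length of the product.

\begin{theorem}\label{thm:drift}
Let $N\ge2$, $\delta>0$, $\eta\ge0$ and $\delta+\eta\le1$. Suppose the row stochastic matrices $A(s),\dots,A(t-1)$ have non-zero off-diagonal entries at least $\delta$ and diagonal entries at least $\eta$. Then, for every state $z$,
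\[
\norm{A(t,s)z-z}\le\Gamma\max_{s\le r<t}\norm{A(r)z-z},
\qquad\text{where }\ \Gamma=\sum_{m=1}^{N-1}\frac{(1-\eta)^{m-1}}{\delta^m}.
\]
If $2\delta+\eta\le1$, no smaller constant is valid for products of all lengths, even for powers of one matrix.
\end{theorem}

This also controls models that do not converge. Suppose (1) and (C1) hold and $Q(t,s)\to0$ for every $s$. Let $x(t)$ be a trajectory, and let $z$ agree with its limit on the sinks. Write $x(t)-z=A(t,s)(x(s)-z)+(A(t,s)z-z)$, and let first $t$ and then $s$ tend to infinity. The first term vanishes, so
\[
\limsup_t\norm{x(t)-z}\le\Gamma\limsup_t\norm{A(t)z-z}.
\]

\section{Examples and Applications}

\subsection{Agents working at their own pace}

Suppose a model has a heterogeneous steady state $z$. Let each agent perform all of its original updates in the original order, but insert idle steps wherever it likes. This changes neither $\Ginf$ nor condition (ii) of Theorem \ref{thm:sep}. So $z$ remains a steady state, and it attracts every solution whose stubborn agents tend to $z_\cS$, even with unbounded delays.

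\subsection{Running averages}

Suppose some agents are fixed and every other agent updates infinitely often. At its $n$-th update, agent $i$ consults an agent $j_i(n)\ne i$ and moves a fraction $1/n$ of the way towards it. The choices and the update times are arbitrary, and Assumption (1) fails. Here $\bar A_{ij}$ is the fraction of the consultations of $i$ that have gone to $j$. Hence the trajectories converge to a heterogeneous state $z$, agreeing with the fixed agents, if and only if
\[
\frac1n\sum_{m=1}^nz_{j_i(m)}\to z_i\qquad\text{for every follower }i.
\]
For instance, fix agents $1$ and $N$ at the values $1$ and $N$. Let agent $i$ consult $i-k$ and then $i+k$, choosing a new admissible $k$ for each pair of updates. Then $x_i(t)\to i$, although the consultation frequencies need not converge.

\subsection{A tied pair}

Let $\alpha_t=1/(t+2)$ and
\[
A(t)=\begin{pmatrix}\frac12-\alpha_t&\frac12&\alpha_t\\[2pt] \frac12&\frac12&0\\[2pt] 0&0&1\end{pmatrix},
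\qquad z=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
The residual tends to zero, and (ii) holds because $\kappa_1(s)\le2\alpha_s$ and $\kappa_2(s)=0$. However, $x_1+x_2$ changes by $\alpha_t(x_3-x_1)$ at each step and $\sum_t\alpha_t=\infty$, so no trajectory converges to $z$. Thus separation cannot be dropped from Theorem \ref{thm:sep}, and Assumption (1) cannot be dropped from the first assertion of Theorem \ref{thm:floor}.

\section{Conclusion}

Convergence to a heterogeneous outcome can be decided one agent at a time, and the limit is given by the static equilibrium formula applied to accumulated weights. Questions of timing arise only where a cycle of agents shares a value. Theorem \ref{thm:main} confines them to those clusters. It does not give a graph-theoretic test for consensus or stability inside a cluster, a problem that contains the general consensus problem for time-varying networks.

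\section*{Appendix}

\subsection*{A1: Limits of products}

Let $P(t)$ be a substochastic sequence. By a diagonal argument, choose $t_n\to\infty$ so that $\Pi(s)=\lim_nP(t_n,s)$ exists for every $s$. Since $\norm{P(t,s)v}$ is non-increasing in $t$,
\begin{equation}\label{eq:pi}
\Pi(s)=\Pi(u)P(u,s)\quad(u\ge s),\qquad \norm{\Pi(s)v}=\lim_{t\to\infty}\norm{P(t,s)v}.
\end{equation}
By the first identity, the column spaces of $\Pi(s)$ increase with $s$, so they eventually equal one space $\cT$. By the second, $\rho(P)=\max_s\rank\Pi(s)=\dim\cT$.

From now on $\Pi$ and $\cT$ refer to $P=A$. Let $\cL\subseteq\R^N$ be the linear space of steady states with $d=1$. A state is a steady state exactly when its columns lie in $\cL$.

\begin{lemma}\label{lem:steady}
A state $z$ is a steady state if and only if $\omega_s:=\sup_{t\ge s}\norm{A(t,s)z-z}\to0$. Moreover, $\cL\subseteq\cT$, with equality if and only if the model converges.
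\end{lemma}

\begin{proof}
If $x(t)\to z$, then $\norm{A(t,s)z-z}\le\norm{z-x(s)}+\norm{x(t)-z}$, so $\omega_s\to0$.

Conversely, suppose $\omega_s\to0$. Since $\norm{\Pi(s)z-z}\le\omega_s$ and $\cT$ is closed, the columns of $z$ lie in $\cT$. Write $z=\Pi(q)v$ and put $x(t)=A(t,q)v$. Then $\Pi(s)x(s)=z$ for $s\ge q$, and \eqref{eq:pi} gives
\[
\lim_t\norm{x(t)-A(t,s)z}=\norm{z-\Pi(s)z}\le\omega_s.
\]
Hence $\limsup_t\norm{x(t)-z}\le2\omega_s$ for all $s\geq q$, and $x(t)\to z$. We have also shown that $\cL\subseteq\cT$.

If the model converges, every $\Pi(s)v$ is a steady state, so $\cL=\cT$. Now let $\cL=\cT$ and let $x$ be a trajectory with $d=1$. The vector $\Pi(s)x(s)$ does not depend on $s$, and it is the limit of some trajectory $x'$. Thus $\Pi(s)(x(s)-x'(s))=0$ for large $s$, and $x(t)-x'(t)\to0$ by \eqref{eq:pi}.
\end{proof}

\subsection*{A2: Proof of Theorem \ref{thm:main}}

Fix $z$. Write $A(t)=D(t)+B(t)$, where $D(t)$ keeps the entries within clusters and $B(t)$ those between clusters. Together, the systems \eqref{eq:local} read
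\begin{equation}\label{eq:y}
y^s(s)=z,\qquad y^s(t+1)=D(t)y^s(t)+B(t)z.
\end{equation}
By induction $\norm{y^s(t)}\le\norm z$. Put $\xi_s=\sup_{t\ge s}\norm{y^s(t)-z}$. All clusters sustain $z$ exactly when $\xi_s\to0$.

The next lemma bounds the expected number of cluster changes made by a random walk that starts at time $t$ and uses $A(t-1),\dots,A(s)$ in turn. It is similar in spirit to the finite-flow conclusion of Sonin's decomposition--separation theorem \cite{sonin}. Here the partition is prescribed by $z$, and the bound holds from every starting agent and time.

\begin{lemma}\label{lem:cross}
If $\xi_s\to0$, there are $J<\infty$ and $s_0$ such that, entrywise,
\[
\sum_{r=s}^{t-1}A(t,r+1)B(r)\one\le J\one\qquad(t>s\ge s_0).
\]
\end{lemma}

\begin{proof}
The ties between distinct clusters form an acyclic graph on the clusters. So there are labels $\ell_i\in\{1,\dots,N\}$, constant on clusters, with $\ell_j>\ell_i$ for every tie $(i,j)$ between distinct clusters. Put
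\[
w_{ij}=|z_j-z_i|^2+c(\ell_j-\ell_i).
\]
Choose $c>0$ and then $\gamma>0$ so small that $w_{ij}\ge2\gamma$ on every edge of $\Ginf$ between distinct clusters.

Write $y=y^s$ and $g_i(r)=|y_i(r)|^2+c\ell_i$. Let $i$ belong to the cluster $K$. By \eqref{eq:local}, $y_i(r+1)$ is the mean of a distribution with weights $A_{ij}(r)$. Keeping only the terms $j\notin K$ in its variance gives
\[
\sum_{j\in K}A_{ij}(r)|y_j(r)|^2+\sum_{j\notin K}A_{ij}(r)|z_j|^2-|y_i(r+1)|^2
\ge\sum_{j\notin K}A_{ij}(r)|z_j-y_i(r+1)|^2.
\]
It follows that $(A(r)g(r))_i-g_i(r+1)\ge\sum_{j\notin K}A_{ij}(r)w_{ij}(r)$, where
\[
w_{ij}(r)=|z_j-y_i(r+1)|^2+|y_j(r)|^2-|z_j|^2+c(\ell_j-\ell_i).
\]
Since $\xi_s\to0$, there is $s_0$ such that $|w_{ij}(r)-w_{ij}|\le\gamma$ for all $i,j$ and all $r\ge s\ge s_0$.

Let $\beta(r)$ be the sum of $A_{ij}(r)$ over the pairs $i\ne j$ that are not edges of $\Ginf$. Then $\sum_r\beta(r)<\infty$. With $L=2\gamma+\max_{i,j}|w_{ij}|$ we obtain
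\[
A(r)g(r)-g(r+1)\ge\gamma B(r)\one-L\beta(r)\one.
\]
Multiply by $A(t,r+1)$ and sum over $s\le r<t$. The left side telescopes to $A(t,s)g(s)-g(t)$, whose entries are at most $\norm z^2+cN$. We may therefore take $J=\gamma^{-1}\bigl(\norm z^2+cN+L\sum_r\beta(r)\bigr)$.
\end{proof}

\paragraph{Part (a).}
Suppose $x(t)\to z$, and put $\theta_s=\sup_{t\ge s}\norm{x(t)-z}$. We have
\[
y^s(t+1)-x(t+1)=D(t)(y^s(t)-x(t))+B(t)(z-x(t)).
\]
As $D(t)+B(t)$ is stochastic, induction gives $\norm{y^s(t)-x(t)}\le\theta_s$. Hence $\xi_s\le2\theta_s\to0$.

Conversely, suppose $\xi_s\to0$. By \eqref{eq:y}, $A(r)y^s(r)-y^s(r+1)=B(r)(y^s(r)-z)$. Telescoping gives
\[
A(t,s)z-y^s(t)=\sum_{r=s}^{t-1}A(t,r+1)B(r)(y^s(r)-z).
\]
For $s\ge s_0$, Lemma \ref{lem:cross} bounds the norm of the right side by $J\xi_s$. So $\omega_s\le(J+1)\xi_s\to0$, and Lemma \ref{lem:steady} applies.

\paragraph{Part (b).}
Lemma \ref{lem:steady} gives
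\begin{equation}\label{eq:dims}
\rank z\le\dim\cL\le\dim\cT=\rho(A).
\end{equation}
Pass to a subsequence of $t_n$ along which $\Sigma(s)=\lim_nD(t_n,s)$ exists for every $s$. Pass to a further subsequence along which $\Pi(t_n)\to\Pi^*$ and $\Sigma(t_n)\to\Sigma^*$. The matrices $\Sigma(s)$ are block diagonal, so $\rho(D)=\sum_K\rho(A_K)$. It remains to prove that $\rho(A)=\rho(D)$.

Letting $t=t_n\to\infty$ in Lemma \ref{lem:cross} gives $\sum_{r\ge s_0}\Pi(r+1)B(r)\one\le J\one$, since all terms are non-negative. By telescoping,
\[
\Pi(s)-\Pi(u)D(u,s)=\sum_{r=s}^{u-1}\Pi(r+1)B(r)D(r,s).
\]
This matrix is non-negative, and its vector of row sums is at most $\sum_{r\ge s}\Pi(r+1)B(r)\one$. Taking $u=t_n\to\infty$, we see that $\Pi(s)-\Pi^*\Sigma(s)\to0$ as $s\to\infty$. For fixed $q$ we have $\Pi(q)=\Pi(s)A(s,q)$, and therefore
\[
\Pi(q)=\lim_{s\to\infty}\Pi^*\Sigma(s)A(s,q).
\]
This is a limit of matrices of rank at most $\rho(D)$. Hence $\rho(A)\le\rho(D)$.

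For the reverse inequality, $\Sigma(s)\one=\Sigma(u)D(u,s)\one\le\Sigma(u)\one\le\one$ for $u\geq s$. So $\Sigma(s)\one$ increases to a vector $\sigma$. The matrix
\[
\Sigma(u)A(u,s)-\Sigma(s)=\Sigma(u)\bigl(A(u,s)-D(u,s)\bigr)
\]
is non-negative, and its vector of row sums is at most $\sigma-\Sigma(s)\one$. Thus $\Sigma^*\Pi(s)-\Sigma(s)\to0$, and $\Sigma(q)=\lim_s\Sigma^*\Pi(s)D(s,q)$. Hence $\rho(D)\le\rho(A)$.

\paragraph{Part (c).}
If such a $z$ exists, (a) and (b) force equality throughout \eqref{eq:dims}. Then the columns of $z$ span $\cL=\cT$, and the model converges by Lemma \ref{lem:steady}. If the model converges, take a basis of $\cL=\cT$ as the columns of $z$, and apply (a) and (b). \qed

\subsection*{A3: Proof of Theorem \ref{thm:sep}, Corollary \ref{cor:het} and Corollary \ref{cor:private}}

Put $p_i(t,s)=\prod_{r=s}^{t-1}A_{ii}(r)$. Then $\sum_{r=s}^{t-1}p_i(t,r+1)a_i(r)=1-p_i(t,s)$. For a follower, $p_i(t,s)\to0$ as $t\to\infty$.

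All clusters of $z$ are single agents. The error $e(t)=y_i^s(t)-z_i$ satisfies $e(s)=0$ and
\begin{equation}\label{eq:e}
e(t+1)=(1-a_i(t))e(t)+\epsilon_i(t),\qquad\text{so}\qquad e(t)=\sum_{r=s}^{t-1}p_i(t,r+1)\epsilon_i(r).
\end{equation}
Since $|\epsilon_i(r)|\le2\norm za_i(r)$, a stubborn agent always sustains $z$. By Theorem \ref{thm:main}(a), condition (i) holds exactly when every follower sustains $z$.

\paragraph{(i) $\Leftrightarrow$ (ii).}
Summing the recursion in \eqref{eq:e} gives
\[
\sum_{r=u}^{t-1}\epsilon_i(r)=e(t)-e(u)+\sum_{r=u}^{t-1}a_i(r)e(r),
\]
so $\kappa_i(s)\le2\sup_{t\geq s}|e(t)|$. For the other direction, fix $t>s$. The number $p_i(t,r+1)$ is non-decreasing in $r$ and equals $1$ at $r=t-1$. So it can be written as $\sum_{u=s}^rm_u$, with $m_u\ge0$ and $\sum_{u=s}^{t-1}m_u=1$. Then
\[
|e(t)|=\Bigl|\sum_{u=s}^{t-1}m_u\sum_{r=u}^{t-1}\epsilon_i(r)\Bigr|
\le\kappa_i(s)\Bigl(1+\sum_{r=s}^{t-1}p_i(t,r+1)a_i(r)\Bigr)\le2\kappa_i(s).
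\]

\paragraph{(i) $\Leftrightarrow$ (iii).}
Put $\bar z(t)=\bar A(t)z$. Condition (iii) says that $\bar z_i(t)\to z_i$ for every follower. By \eqref{eq:acc}, $\bar z_i$ satisfies the same recursion as $y_i^s$, so
\[
y_i^s(t)-\bar z_i(t)=p_i(t,s)(z_i-\bar z_i(s)).
\]
If $\bar z_i(t)\to z_i$, this shows that $i$ sustains $z$. Conversely, for a follower it gives $\limsup_t|\bar z_i(t)-z_i|\le\sup_{t\geq s}|y_i^s(t)-z_i|$ for every $s$.

\medskip
The remaining implications use the following fact. A \emph{limit row} of a follower $i$ is a limit point of the $i$-th row of $\bar A(t)$.

\begin{lemma}\label{lem:trap}
Suppose $z$ is separated and (iii) holds. There is no non-empty $U\subseteq\cF$ such that every $i\in U$ has a limit row supported on $U$.
\end{lemma}

\begin{proof}
For $j\ne i$ we have $\bar A_{ij}(t)=\sum_{r<t}p_i(t,r+1)A_{ij}(r)$. For a follower $i$, the row sum $1-p_i(t,0)$ tends to $1$. If $(i,j)$ is not an edge of $\Ginf$, then $\bar A_{ij}(t)\to0$ by dominated convergence. Hence a limit row $\pi$ of $i$ is a probability vector on the out-neighbours of $i$. By (iii), $\sum_j\pi_jz_j=z_i$.

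Suppose $U$ exists. Choose $i\in U$ with $|z_i|$ maximal, and a limit row $\pi$ of $i$ supported on $U$. Strict convexity of $|\cdot|^2$ forces $z_j=z_i$ whenever $\pi_j>0$. So $i$ has a tie to another agent of $U$, which again has maximal norm. Repeating the argument produces a cycle of ties, a contradiction.
\end{proof}

\paragraph{(iii) $\Leftrightarrow$ (iv).}
Assume (iii), and let $Q^*$ be a limit point of $\bar Q(t)$. Suppose $Q^*v=v\ne0$, and let $U$ be the set where $|v_i|$ is maximal. Since $Q^*$ is substochastic, each row indexed by $U$ has mass $1$ on $U$. This contradicts Lemma \ref{lem:trap}. So $I-Q^*$ is invertible for every limit point. By compactness, $(I-\bar Q(t))^{-1}$ exists and is bounded for large $t$, and multiplying (iii) by it gives (iv). For the converse, multiply by the bounded matrix $I-\bar Q(t)$.

\paragraph{(iii) $\Rightarrow$ (v).}
A solution of \eqref{eq:delay} is bounded. Put $E_i=\limsup_t|x_i(t)-z_i|$, which is zero on $\cS$. Given $\theta>0$, choose $q$ so that $|x_j(\tau_{ij}(r))-z_j|\le E_j+\theta$ for all $i\neq j$ and $r\ge q$. Subtracting the recursions for $x_i$ and $\bar z_i$ gives
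\[
|x_i(t)-\bar z_i(t)|\le p_i(t,q)|x_i(q)-\bar z_i(q)|+\sum_j\bar A_{ij}(t)(E_j+\theta).
\]
For a follower $i$, let $t\to\infty$ and then $\theta\to0$. We obtain
\[
E_i\le\limsup_t\sum_j\bar A_{ij}(t)E_j=\sum_j\pi_jE_j
\]
for some limit row $\pi$ of $i$. If $\max_iE_i>0$, the set where this maximum is attained contradicts Lemma \ref{lem:trap}.

\paragraph{(v) $\Rightarrow$ (i).}
Along a trajectory started at $s$, a stubborn agent $i$ moves a total distance of at most $2\norm{x(s)}\sum_{r\ge s}a_i(r)$. Take $x_\cF(s)=0$. The linear map $x_\cS(s)\mapsto\lim_tx_\cS(t)$ tends to the identity as $s\to\infty$, so it is onto for large $s$. Thus some trajectory has $x_\cS(t)\to z_\cS$, and by (v) it converges to $z$. \qed

\paragraph{Corollary \ref{cor:het}.}
Suppose the stated conditions hold, and put $Z=\binom MI$. By Theorem \ref{thm:sep}, $Z$ is a steady state. Also $\sum_i\rho(A_{\{i\}})=|\cS|=\rank Z$. By Theorem \ref{thm:main}, the model converges and its steady states are the matrices $Zx^*_\cS$. Such a state is heterogeneous unless $(Z_i-Z_j)x^*_\cS=0$ for some $i\ne j$.

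Conversely, suppose the model converges and $z$ is a heterogeneous steady state. Lemma \ref{lem:steady} and Theorem \ref{thm:main}(b) give $\dim\cL=\rho(A)=|\cS|$, which is positive because $\one\in\cL$. By the proof of (v) $\Rightarrow$ (i), the stubborn agents can be given any limits. So restriction from $\cL$ to $\R^\cS$ is onto, and hence bijective. There is therefore a steady state $Z=\binom MI$, and $z=Zz_\cS$. The rows of $Z$ are distinct because those of $z$ are. Theorem \ref{thm:sep}(iv), applied to $Z$, gives the formula for $M$. \qed

\paragraph{Corollary \ref{cor:private}.}
We use the ghost nodes of \cite{sikder}. Let the rows of $C$ be the vertices of a cube containing every $b_i(t)$, and write $b(t)=W(t)C$ with $W(t)$ row stochastic. Adding fixed agents with states $C$ turns \eqref{eq:private} into \eqref{eq:main}, with matrices $\bigl(\begin{smallmatrix}Q(t)&\Lambda(t)W(t)\\0&I\end{smallmatrix}\bigr)$. The stubborn agents are exactly the added ones. They have no outgoing edges, so $\binom{x^*}{C}$ is separated. Finally, $\bar R(t)C=\bar b(t)$. The three conditions are now equivalent by (i), (iv) and (v) of Theorem \ref{thm:sep}. \qed

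\subsection*{A4: Proof of Theorem \ref{thm:drift}}

By projecting the rows of $z$ on unit vectors, it suffices to take $d=1$ and bound $A(t,s)z-z$ from above. Put $\varepsilon=\max_r\norm{A(r)z-z}$. We use the least superharmonic majorant, a standard device from gambling theory \cite{ds}. The set
\[
\mathcal C=\{v\in\R^N: v\ge z\text{ and }A(r)v\le v\text{ for }s\le r<t\}
\]
is closed, bounded below, and contains all large constant vectors. Choose $v\in\mathcal C$ minimising $\sum_iv_i$, and put $w=v-z\ge0$. Then $A(t,s)z-z\le w$.

Relabel the agents so that $w_1\le\dots\le w_N$. We have $w_1=0$, since otherwise a constant could be subtracted from $v$. Put $h_k=w_N-w_k$. We claim that
\begin{equation}\label{eq:rec}
\delta h_k\le(1-\eta)h_{k+1}+\varepsilon\qquad(1\le k<N).
\end{equation}
If $w_k=w_{k+1}$, this follows from $\delta\le1-\eta$. Otherwise $w$ is positive on $U=\{k+1,\dots,N\}$. There must then be $i\in U$ and $r$ such that
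\[
(A(r)v)_i=v_i\qquad\text{and}\qquad\sum_{j\le k}A_{ij}(r)>0.
\]
Indeed, if there were none, lowering $v$ on $U$ by a small constant would keep it in $\mathcal C$. For this $i$ and $r$,
\[
w_i=(A(r)w)_i+(A(r)z-z)_i\le(A(r)w)_i+\varepsilon.
\]
Hence $h_i+\varepsilon\ge(A(r)h)_i\ge\eta h_i+\delta h_k$. Since $h_i\le h_{k+1}$, this proves \eqref{eq:rec}. Iterating from $h_N=0$ gives $w_N=h_1\le\Gamma\varepsilon$.

For optimality, let agent $1$ be fixed. For $1\le k<N$, let agent $k+1$ put weight $\delta$ on agent $k$, weight $\eta$ on itself, and weight $1-\delta-\eta$ on agent $N$. The last two weights are added when $k+1=N$. This matrix $A$ is admissible if $2\delta+\eta\le1$. Define $z$ by $z_N=0$ and $\delta z_k=(1-\eta)z_{k+1}+1$. Then $\norm{Az-z}=1$ and $z_1=\Gamma$. Every agent has a path to agent $1$, so $(A^nz-z)_N\to\Gamma$. \qed

\subsection*{A5: Proof of Theorem \ref{thm:floor} and Proposition \ref{prop:cycle}}

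\paragraph{Steady states.}
If $x(t)\to z$, then $A(t)z-z=A(t)(z-x(t))+x(t+1)-z\to0$. The converse follows from Theorem \ref{thm:drift} with $\eta=0$ and Lemma \ref{lem:steady}.

\paragraph{Sufficiency.}
Assume (C1)--(C3), put $z=\binom MS$, and let $k$ be the number of sinks. By (C1), $S$ is block diagonal, with one stochastic block of equal rows for each sink. So $\rank z\ge k$ and $S(t)S=S$. Together with (C2), this gives $A(t)z-z\to0$. Hence $z$ is a steady state.

Each sink is a cluster of $z$ with $\rho(A_K)=1$. Every other cluster has $\rho(A_K)=0$, either by (C3) or because it is a single follower. Theorem \ref{thm:main}(b) gives $\rank z=k$, and Theorem \ref{thm:main}(c) gives convergence.

\paragraph{Necessity.}
Suppose the model converges. Let $v\in\cL$, let $U$ be a set with no outgoing edge in $\Ginf$, and let $i$ maximise $v$ on $U$. If $(i,j)$ is an edge, then for infinitely many $t$,
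\[
0\le\delta(v_i-v_j)\le v_i-(A(t)v)_i.
\]
The right side tends to zero, so $v_j=v_i$. Taking $U$ to be a sink shows that $v$ is constant on it, which proves (C1).

Taking $U=\mathcal V$ and applying the argument to $\pm v$ shows that $v=0$ if $v$ vanishes on the sinks. A trajectory that vanishes on the sinks at a time $s\ge t_0$ does so for ever, and therefore tends to zero. So $Q(t,s)\to0$. This gives (C3), because $A_K(t,s)$ is bounded entrywise by the corresponding block of $Q(t,s)$. Finally, $A(t,t_0)\to\bigl(\begin{smallmatrix}0&M\\0&S\end{smallmatrix}\bigr)$ for some row stochastic $M$. Thus $\binom MS$ is a steady state and its residual tends to zero, which gives (C2).

\paragraph{Reciprocity within clusters.}
Under (1)--(3), each connected component of the infinite graph reaches consensus \cite{lorenz05,bhot}. Applying this to each sink gives (C1).

For (C3) we adapt the usual proof of that result. Let $K$ be a cluster as in (C3), within which (3) holds. Put $v(t)=A_K(t,s)\one\le\one$, where $s\geq t_0$. Some edge of $\Ginf$ leaves $K$, and after it is used one entry of $v$ is at most $1-\delta$.

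Suppose that at some time $v\le1-\delta^{|U|}$ on a non-empty set $U\subsetneq K$. This bound persists until an edge between $U$ and $K\setminus U$ is used, which eventually happens. By (3), some $j\in K\setminus U$ puts weight at least $\delta$ on $U$ at that step. By (2), so does each member of $U$. After the step, $v\le1-\delta^{|U|+1}$ on $U\cup\{j\}$. Hence $v(t)\le(1-\delta^{|K|})\one$ for some $t$. Restarting from that time and repeating gives $A_K(t,s)\to0$. \qed

\paragraph{Proposition \ref{prop:cycle}.}
Put $z=\binom MS$. For each edge of $\Ginf$, choose a limit point of $A(t)$ whose entry on that edge is at least $\delta$. Let $P$ be the average of these matrices and $I$. Then $Pz=z$, the diagonal of $P$ is positive, and its positive off-diagonal entries are exactly the edges of $\Ginf$.

Keep the rows of $A(t)$ that belong to sinks. From time $t_0$, let the quasi-connected agents act in stages $n=0,1,\dots$, one agent per stage in rotation, while the other quasi-connected agents are idle. The acting agent $i$ updates once using row $i$ of $P$. If it lies on the given cycle, with successor $i^+$, it then performs $x_i\leftarrow(x_i+x_{i^+})/2$ a further $n+2$ times. The use of ever longer runs follows Moreau's example \cite{moreau}. All these matrices fix $z$, satisfy (1) and (2) for a common positive constant, and generate $\Ginf$.

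Start with the value $1$ on the cycle and $0$ elsewhere. All values remain non-negative, and the sinks remain at $0$. After stage $n$, the minimum on the cycle is at least $1-2^{-n-2}$ times its value before that stage. At the end of every stage it is therefore at least
\[
\prod_{n\ge0}(1-2^{-n-2})\ge\tfrac12.
\]
If the trajectory had a limit $v$, then $(Pv)_i=v_i$ for every quasi-connected $i$, and $v=0$ on the sinks. Every agent has a path to a sink, so the maximum principle would give $v=0$. This is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{degroot} M.~H. DeGroot. Reaching a consensus. \emph{J. Amer. Statist. Assoc.} 69, 1974.

\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{J. Math. Sociol.} 15, 1990.

\bibitem{sikder} O. Sikder. Modelling heterogeneous outcomes in multi-agent systems. arXiv:2007.01077, 2020.

\bibitem{pcc} A.~V. Proskurnikov, G.~C. Calafiore and M. Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465, 2019.

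\bibitem{moreau} L. Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control} 50, 2005.

\bibitem{lorenz05} J. Lorenz. A stabilization theorem for dynamics of continuous opinions. \emph{Physica A} 355, 2005.

\bibitem{bhot} V.~D. Blondel, J.~M. Hendrickx, A. Olshevsky and J.~N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. \emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{touri} B. Touri and A. Nedi\'c. Product of random stochastic matrices. \emph{IEEE Trans. Automat. Control} 59, 2014. arXiv:1110.1751.

\bibitem{bm} S. Bolouki and R.~P. Malham\'e. Consensus algorithms and the decomposition-separation theorem. arXiv:1303.6674, 2013.

\bibitem{lorenz11} J. Lorenz. Convergence to consensus in multiagent systems and the lengths of inter-communication intervals. arXiv:1101.2926, 2011.

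\bibitem{ptcf} A.~V. Proskurnikov, R. Tempo, M. Cao and N.~E. Friedkin. Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900, 2017.

\bibitem{temporal} Stability and robustness of time-varying opinion dynamics: a graph-theoretic approach. arXiv:2510.01580, 2025.

\bibitem{chen} G. Chen, X. Duan, W. Mei and F. Bullo. Linear stochastic approximation algorithms and group consensus over random signed networks: a technical report with all proofs. arXiv:1708.06851, 2017.

\bibitem{egc} S. Bolouki, R.~P. Malham\'e, M. Siami and N. Motee. \'Eminence grise coalitions: on the shaping of public opinion. arXiv:1409.7091, 2014.

\bibitem{kc} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{wck} I.-J. Wang, E.~K.~P. Chong and S.~R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. Appl. Probab.} 28, 1996.

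\bibitem{tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16, 1994.

\bibitem{sonin} I.~M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In \emph{Markov Processes and Related Topics}, IMS Collections 4, 2008.

\bibitem{ds} L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\end{thebibliography}

\end{document}
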